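# A Short Proof That Hidden Confounding Is Detectable From Multiple Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Karlsson and Krijthe (2023) showed that, when causal mechanisms vary independently across environments, hidden confounding is equivalent to a conditional dependence between the treatment of one observation and the outcome of another. Their proof lists 40 causal graphs and checks a d-separation in each by computer. We prove the same theorem in a few lines from the definition of d-separation, with no case analysis. The point is that every arrow on an open path between the two variables starts at an unobserved vertex. The argument also covers the two-variable version of the theorem, dependence between the covariate mechanisms, and degenerate mechanisms.

## 1 Introduction

Adjusting for observed covariates $X$ can fail to recover the effect of a treatment $T$ on an outcome $Y$ if an unobserved variable $U$ influences both. One observational dataset cannot in general reveal whether this has happened. Karlsson and Krijthe (2023) found that data from many environments can, provided the environments differ through independent changes in their causal mechanisms.

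As an illustration, take two patients $i$ and $j$ from the same randomly chosen hospital. Suppose we know the covariates of both patients and the treatment of patient $i$. The theorem says that the treatment of $j$ carries further information about the outcome of $i$ exactly when there is hidden confounding. The published proof verifies this separately for every admissible graph on $(T,Y,X,U)$. We give one argument that applies to all of them.

**Contributions** We give a short, self-contained proof of the main theorem of Karlsson and Krijthe under its original hypotheses (Sec. 4, Theorem 1). Their two-variable theorem follows by symmetry (Theorem 2). We then use the proof to see what happens with dependent or degenerate mechanisms (Sec. 4.1). Together, these arguments replace all three tables of d-separations in their paper.

## 2 Problem setting

We first fix the graphical terminology. Ancestors are always proper, so no vertex is its own ancestor. A *path* is a sequence of distinct vertices in which consecutive vertices are joined by an edge of either orientation. An interior vertex of a path is a *collider* if both of its edges on the path point into it, and a *non-collider* otherwise.

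**Definition 1 (d-separation; Pearl, 1988).** Let $A$ and $B$ be vertices of a directed acyclic graph (DAG), and let $C$ be a set of other vertices. A path between $A$ and $B$ is *open* given $C$ if no non-collider lies in $C$, and every collider lies in $C$ or is an ancestor of a vertex in $C$. We write $A\perp_d B\mid C$ if there is no such path.

The model is that of Karlsson and Krijthe. The variables $T$, $Y$ and $X$ are observed, and $U$ is not. The covariates $X$ and $U$ may have any dimension, and each is a single vertex.

**Assumption 1 (Shared causal graph).** One causal DAG $\mathcal G$ on $\{T,Y,X,U\}$ applies in each of the environments $k=1,\dots,K$.

As in their Section 4, *hidden confounding* means that $\mathcal G$ contains both $U\to T$ and $U\to Y$.

**Assumption 2 (Independent, non-degenerate mechanisms).** The conditional law of each $V\in\{T,Y,X,U\}$ given its parents is determined by a parameter $\Theta_V$, called its *mechanism*. Each environment draws its mechanisms independently from non-degenerate distributions. Given these mechanisms, its $N_k$ observations are i.i.d.

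**Hierarchical model of the environments** Fix an environment $k$, put $N=N_k$, and omit $k$ from the notation. The sampling scheme is described by an augmented DAG $\mathcal G^*$. It consists of

- one copy of $\mathcal G$ on $\{T_l,Y_l,X_l,U_l\}$ for each observation $l=1,\dots,N$;
- the four mechanisms, with an edge $\Theta_V\to V_l$ for every $V$ and $l$.

The *observed* vertices are the $T_l$, $Y_l$ and $X_l$. The *unobserved* vertices are the $U_l$ and the mechanisms. Other environments form disconnected copies of this construction and play no part. Let $P$ be the joint law, with the mechanisms random, and let $\perp_P$ denote conditional independence under $P$.

**Assumption 3 (Faithfulness and Markov property).** $A\perp_P B\mid C$ holds if and only if $A\perp_d B\mid C$ in $\mathcal G^*$.

Karlsson and Krijthe introduce this last assumption with reference to $\mathcal G$, but their proof applies it to $\mathcal G^*$, exactly as stated here. Their Example 1, a confounded linear-Gaussian model, shows how detection can fail without faithfulness to $\mathcal G^*$.

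## 3 Related work

The model and Theorems 1 and 2 below are due to Karlsson and Krijthe (2023). They prove Theorem 1 by running the software *dagitty* on 40 augmented graphs, and Theorem 2 with a table of 25 more. Their appendix also draws the open paths in one confounded graph, and notes that these disappear when either edge from $U$ to $T$ or $Y$ is deleted. The path (2) below is among those drawn. What we add is a uniform argument for the converse, and we know of no earlier proof that avoids the enumeration. Independencies between different observations were used before by Guo et al. (2023) to identify causal structure, in models that have no hidden variable $U$.

The first step of our argument is a standard idea. That only ancestors of the variables in a query matter for d-separation underlies the moralization criterion of Lauritzen et al. (1990). The pruning test of Darwiche (2009, Chapter 4) also deletes the edges that leave the conditioning set. The same reasoning appears in the theory of inducing paths (Verma and Pearl, 1990; Richardson and Spirtes, 2002). We prove the instance we need directly and rely on none of these results.

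Later work develops other tests from multi-environment data. Karlsson, Creastă and Krijthe (2023) give independence constraints for falsifying back-door, front-door and instrumental variable assumptions. We have seen only the abstract of that paper, so we cannot compare proofs. Karlsson and Krijthe (2025) test for dependence between fitted parameters, and prove an equivalence with confounding in a linear model with Gaussian noise. Mameche et al. (2024) and Nanavati et al. (2026) detect confounding from dependent mechanism shifts. These last three papers concern criteria different from the one studied here.

## 4 Detecting hidden confounding without enumerating graphs

We now state the main theorem and give its complete proof.

**Theorem 1 (Karlsson and Krijthe, 2023).** *Let Assumptions 1–3 hold. Suppose that in $\mathcal G$ the variable $X$ is a common cause of $T$ and $Y$, and $Y$ is not an ancestor of $T$. Then, in any environment with $N\ge2$ observations, there is hidden confounding if and only if*

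$$
T_j\not\perp_P Y_i\mid T_i,X_i,X_j\qquad\text{for all } i\ne j. \tag{1}
$$

*Proof.* Fix $i\neq j$ and put $C=\{T_i,X_i,X_j\}$. By Assumption 3, it suffices to show that some path between $T_j$ and $Y_i$ is open given $C$ if and only if $\mathcal G$ contains $U\to T$ and $U\to Y$. If it contains both edges, then

$$
T_j\leftarrow\Theta_T\to T_i\leftarrow U_i\to Y_i \tag{2}
$$

is open. Conversely, let $\pi$ be any open path between $T_j$ and $Y_i$.

*Step 1: every edge of $\pi$ starts at an unobserved vertex.* Let an edge of $\pi$ start at $A$. Then $A$ is an endpoint or a non-collider, so $A\notin C$. Following the arrows of $\pi$ from $A$ leads to an endpoint or a collider, so $A$ is an ancestor of one of $X_i,T_i,Y_i,X_j,T_j$. But all observed ancestors of these five vertices lie in $C$: no directed path joins two different observations, and, by the hypotheses and acyclicity, no variable in the list $X,T,Y$ is an ancestor of an earlier one. Hence $A$ is unobserved.

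*Step 2: both edges are present.* For each variable $W$, put $S_W=\{\Theta_W,W_1,\dots,W_N\}$. These four sets partition the vertices. Let $V$ be either $T$ or $Y$. Exactly one endpoint of $\pi$ lies in $S_V$, so some edge of $\pi$ has exactly one end in $S_V$. This edge does not start at a mechanism, because edges out of $\Theta_W$ stay inside $S_W$. By Step 1 it starts at some $U_l$, so it is $U_l\to V_l$. Thus $\mathcal G$ contains $U\to V$. $\qquad\blacksquare$

Informally, an open path has to get from the treatments to the outcomes. Mechanisms only link copies of the same variable, and Step 1 rules out arrows from observed variables. The arrows from $U$ are all that remain.

**Two-variable case without observed confounders** When there is no $X$, the same argument works without knowledge of the causal direction between $T$ and $Y$. One of the two is not an ancestor of the other, and that variable can play the role of the outcome.

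**Theorem 2 (Karlsson and Krijthe, 2023).** *Let Assumptions 1–3 hold with $X$ omitted, where $\mathcal G$ is any DAG on $\{T,Y,U\}$. Then, in any environment with $N\ge2$ observations, there is hidden confounding if and only if, for all $i\neq j$,*

$$
\text{(i)}\;\; T_j\not\perp_P Y_i\mid T_i\qquad\text{and}\qquad\text{(ii)}\;\; T_j\not\perp_P Y_i\mid Y_j .
$$

The details are in Appendix A.

### 4.1 Influence of the assumptions

Karlsson and Krijthe study violations of their assumptions by repeating the enumeration. Their positive findings can instead be read off from the proof above.

**Dependent causal mechanisms** Allow $\Theta_X$ and $\Theta_U$ to be dependent by adding an unobserved vertex $\Lambda$ with edges $\Theta_X\leftarrow\Lambda\to\Theta_U$, and let Assumption 3 refer to the enlarged graph. The path (2) is still open, and Step 1 is unchanged. The two new edges touch neither $S_T$ nor $S_Y$, so Step 2 also goes through. Theorem 1 therefore remains true. Karlsson and Krijthe report this in their Section 4.1 and phrase it as a conjecture in their Appendix D.1.

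**Degenerate causal mechanisms** They model a mechanism that is constant across environments by adding it to the conditioning set. Their Table 3 records the outcome for 40 graphs and 15 sets of mechanisms. The following rule, proved in Appendix A, gives all of its entries.

**Theorem 3.** *Let $\mathcal G$ be as in Theorem 1, let $i\ne j$, and let $Z$ be any set of mechanisms. Then $T_j\not\perp_d Y_i\mid T_i,X_i,X_j,Z$ in $\mathcal G^*$ if and only if there is hidden confounding and at least one of the following holds:*

- *(a) $\Theta_T\notin Z$;*
- *(b) $\Theta_U\notin Z$;*
- *(c) $\Theta_X\notin Z$, and $\mathcal G$ contains $U\to X$.*

In particular, the graphical criterion survives whenever the mechanism of $T$ or of $U$ varies.

## 5 Discussion

The test of Karlsson and Krijthe works because its conditioning set contains every observed ancestor of the variables involved. Once this is noticed, there is no need to ask whether $T$ causes $Y$, how $U$ and $X$ are related, or whether $U$ is a mediator or an effect. These distinctions are what produce the 40 cases.

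The scope of the theorem is unchanged. It still depends on faithfulness, and it says nothing about the power of a test in finite samples. It also treats all hidden variables as one vertex. If they are split into two, a structure $T\leftarrow U\to X\leftarrow U'\to Y$ produces the dependence (1) although neither hidden vertex is a parent of both $T$ and $Y$.

## Appendix A: Proofs

This appendix proves Theorems 2 and 3. Neither is needed for Theorem 1.

*Proof of Theorem 2.* By Assumption 3, we may argue with open paths. Suppose there is hidden confounding. Then (2) is open given $T_i$, and

$$
Y_i\leftarrow\Theta_Y\to Y_j\leftarrow U_j\to T_j
$$

is open given $Y_j$. This gives (i) and (ii).

Conversely, assume (i) and (ii). If $Y$ is not an ancestor of $T$, apply Steps 1 and 2, with $X$ omitted and $C=\{T_i\}$, to an open path supplied by (i). This yields $U\to T$ and $U\to Y$. Otherwise, by acyclicity, $T$ is not an ancestor of $Y$. Exchanging $T$ with $Y$ and $i$ with $j$ turns (ii) into (i), and the same argument applies. $\qquad\blacksquare$

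*Proof of Theorem 3.* Put $C=\{T_i,X_i,X_j\}$, and suppose there is hidden confounding. Under (a), the path (2) is open given $C\cup Z$. Under (b) and (c), respectively, the following paths are open:

$$
T_j\leftarrow U_j\leftarrow\Theta_U\to U_i\to Y_i,
\qquad
T_j\leftarrow U_j\to X_j\leftarrow\Theta_X\to X_i\leftarrow U_i\to Y_i .
$$

Conversely, let $\pi$ be a path from $T_j$ to $Y_i$ that is open given $C\cup Z$. Mechanisms have no parents, so they are neither colliders nor descendants of colliders. Hence $\pi$ avoids $Z$ and is open given $C$. Steps 1 and 2 apply to $\pi$ and show that there is hidden confounding.

To leave observation $j$, the path must visit a mechanism. Let $\Theta_W$ be the first one, so that $\Theta_W\notin Z$ and the preceding vertex is $W_j$. If $W$ is $T$ or $U$, then (a) or (b) holds.

Otherwise $W_j$ is an observed interior vertex of $\pi$. By Step 1 it is a collider, and the vertex before it is unobserved. That vertex belongs to observation $j$, so it is $U_j$, and $\mathcal G$ contains $U\to W$. Finally, $Y_j$ is neither in $C$ nor an ancestor of a vertex in $C$, so it cannot be a collider on $\pi$. Thus $W=X$, and (c) holds. $\qquad\blacksquare$
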